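# Evaluating LLMs Before They Reach the Answer: The Minimax Value of Comparing Partial Reasoning Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated decoding estimates the accuracy of an LLM on a fixed benchmark with mean squared error of order $1/n$ from $n$ responses. We determine how far a pairwise judge can improve on this. Our evaluator can read next-token probabilities and resume generation from prefixes it has seen. The judge compares partial solutions of any lengths according to a fixed total order, and never reports a number. We measure the error of this order by a quantity $\Lambda\in[0,1/4]$, which vanishes when prefixes are ranked by their chance of success. Suppose responses have length $T\ge 2\log_2(8n)$, the budget is $nT$ target-model tokens, and judge calls are not charged. We prove that the minimax mean squared error over instances with $\Lambda\le\lambda$ is

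$$n^{-3}+\lambda/n,$$

up to a large polylogarithmic factor. Our estimator is unbiased for every order and does not know $\Lambda$. We also show that a perfect judge cannot deliver this guarantee if token probabilities are hidden, if only ordinary rollouts are used, or if only prefixes of equal length are compared. A simple estimator based on ordinary rollouts has variance at most $\log(Q+1)/n^2$, for every $T$, when the chance of success is a nondecreasing function of a $Q$-level grade.

## 1 Introduction

A benchmark score is a Monte Carlo estimate, and for reasoning models it is an expensive one. Shen et al. (2026) report a case on AIME in which 32 responses per problem leave a 95% confidence interval of $\pm1.85$ percentage points. Halving that interval by repeated decoding takes four times as many responses.

Dong et al. (2026) proposed obtaining further precision from comparisons of auxiliary reasoning chains, since comparing solutions can be easier than producing them. They use the comparisons as control variates in a one-step estimator, which is efficient for their observation scheme. Its variance remains of order $1/n$. Its gain also requires dependence between the comparison and the scored response, given the problem. That dependence is absent when both are produced from the problem by calls that share no randomness. This leaves the underlying question open: *if the evaluator may choose what to generate and what to compare, how much precision can comparisons buy at a fixed generation budget?*

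The answer depends on what the judge can compare. A judge of finished responses, even an infallible one, does not improve the worst-case rate. A judge of unfinished responses can. The chance of success from a prefix is the average of the chances from its one-token extensions, with weights supplied by the model. These linear relations, together with the order, carry far more information than the final scores alone.

We make three contributions.

1. **Comparison-Based Estimators.** We construct unbiased one-step estimators whose control variates are learned along the reasoning chain. The simpler one uses $n$ ordinary rollouts. It has variance at most $\log(Q+1)/n^2$ for an exact judge with $Q$ grades (Theorem 4.1).

2. **The Minimax Rate.** With token probabilities, branching and a totally ordered judge, a recursive estimator attains $n^{-3}+\Lambda/n$ up to logarithms (Theorem 4.2). We prove a matching lower bound for $T\ge2\log_2(8n)$ (Theorem 4.3). With a perfect judge, error $\varepsilon$ thus costs $\tilde O(T\varepsilon^{-2/3})$ tokens, against $T\varepsilon^{-2}$ for repeated decoding.

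3. **Necessary Ingredients.** Token probabilities, generation beyond ordinary rollouts, and comparisons across lengths are each needed (Proposition 4.5). For example, at a budget $n$ of order $\sqrt T$, perfect comparisons between prefixes of equal length do not improve the worst-case order $1/n$.

### 1.1 Related Work

**Efficiency in LLM Evaluation.** Besides Dong et al. (2026), synthetic feedback serves as a control variate in Boyeau et al. (2024) and Zhou et al. (2025). Wu et al. (2026) and Shen et al. (2026) allocate queries adaptively. These methods need less access than ours, and they reduce the constant in a variance of order $1/n$. Process verifiers (Lightman et al., 2023) are analyzed as numerical approximations of a value function by Zhu and Lu (2026) and Golowich et al. (2026), whose goal is guided generation.

**Order Information in Monte Carlo.** Novak (1992) showed that integrating a monotone function of one variable from $n$ exact values has minimax squared error of order $n^{-3}$ with adaptive randomization, and $n^{-2}$ without adaptation. Our bisection step and the staircase in our lower bound follow his ideas. In our problem the values cannot be queried, and the randomness is spread over $T$ dependent steps. Array-RQMC (L'Ecuyer et al., 2008), ordered resampling (Gerber et al., 2019) and the rounding of monotone branching programs (Gopalan et al., 2011) sort the states at each time step. Proposition 4.5(c) shows that this order information alone cannot give our dependence on $T$.

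**Martingale Control Variates and Online Learning.** Our score is the usual martingale control variate (Henderson and Glynn, 2002; Jiang and Li, 2016). Adaptive control variates can beat the Monte Carlo rate when a known parametric family contains a perfect one (Henderson and Simon, 2004). We learn ours by temporal differences. The potential argument follows Schapire and Warmuth (1996), and Lemma A.1 is a sequential form of the Dirichlet-norm identity of Ollivier (2018) and Liu and Olshevsky (2021). Exponential weights on the increments of a monotone function appear in Kotłowski et al. (2016). Our main new steps are the construction of features from comparisons alone and the recursion that reaches $n^{-3}$ without losing a power of $T$.

## 2 Problem Set-up

A benchmark consists of fixed problems $x_1,\dots,x_N$. A response has $T$ tokens from a vocabulary of size $K\ge2$; shorter responses are padded. A *prefix* $s$ is a problem followed by $|s|\le T$ tokens, and it is *complete* if $|s|=T$. The target model moves from an incomplete prefix $s$ to a child $s'$ with probability $p(s'\mid s)$. Each complete prefix has a score $\phi(s)\in[0,1]$, such as the indicator of a correct answer.

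Write $S_0=s,S_1,\dots,S_{T-|s|}$ for a rollout from $s$. The value of a prefix and the target parameter are

$$v(s)=\mathbb E_s\,\phi(S_{T-|s|}),\qquad \theta=\frac1N\sum_{j=1}^N v(x_j).$$

**Definition 2.1 (Access model).** The judge is a strict total order $\prec$ on prefixes, with any ties broken by a fixed rule. Initially the problems are *revealed*. *Expanding* a revealed incomplete prefix costs one token, returns $p(\cdot\mid s)$, and reveals its children. At no cost, the evaluator may compare revealed prefixes and read the scores of revealed complete prefixes. An estimator has *budget* $n$ if it always uses at most $nT$ tokens.

Averaging $n$ rollouts on uniformly drawn problems has budget $n$ and variance at most $1/(4n)$.

**Definition 2.2 (Ranking error).** For a $\prec$-nondecreasing function $g$ from prefixes to $[0,1]$, put $h=v-g$. The ranking error of the judge is

$$\Lambda=\min_g\ \max_s\ \max_{0\le t_0<\dots<t_r\le T-|s|}\ \mathbb E_s\Big[h(S_{t_0})^2+\sum_{j=1}^r\big(h(S_{t_j})-h(S_{t_{j-1}})\big)^2\Big]. \tag{2.1}$$

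Thus $\Lambda$ is the quadratic variation left unexplained by the best numerical calibration of the order. It is zero exactly when $v$ is nondecreasing in $\prec$. It never exceeds $1/4$: for $g\equiv1/2$, the process $h(S_t)$ is a martingale bounded by $1/2$. The evaluator knows neither $\Lambda$ nor the minimizing $g$.

## 3 Method

### 3.1 One-Step Estimator Along a Chain

Consider a rollout observed until a stopping time $\tau$, when it receives a label $y$. On arriving at $S_t$ we hold a prediction $u_t$ of its value. If $t<\tau$, we fix predictions $q_t(s')$ for all children, draw $S_{t+1}$, and set $u_{t+1}=q_t(S_{t+1})$. Define

$$\bar q_t=\sum_{s'}p(s'\mid S_t)\,q_t(s'),\qquad d_t=\bar q_t-u_t\quad(t<\tau),\qquad d_\tau=y-u_\tau. \tag{3.1}$$

The *one-step score* is

$$\psi=y-\sum_{t<\tau}(u_{t+1}-\bar q_t)=u_0+\sum_{t\le\tau}d_t. \tag{3.2}$$

Each subtracted term has conditional mean zero, however poor the predictions are.

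First suppose that each revealed prefix has an observable grade $z(s)\in\{1,\dots,Q\}$. The grade could be its position among $Q-1$ fixed auxiliary chains. A probability vector $\pi$ on $\{1,\dots,Q+1\}$ defines the predictor $G_\pi(s)=\sum_{j\le z(s)}\pi_j$.

**Algorithm 1 (One-step estimator from ordinary rollouts).** Let $n$ be a multiple of $N$, and start with $\pi$ uniform.

1. Process $n/N$ complete rollouts per problem in a fixed order, with $\tau=T$ and $y=\phi(S_T)$. Carry $\pi$ from each rollout to the next.
2. At each $t=0,\dots,T$, set $u_t=G_\pi(S_t)$ and replace $\pi$ by
$$\pi^+_j\ \propto\ \pi_j\exp\big(2d_t\,\mathbf 1\{j\le z(S_t)\}\big).$$
For $t<T$ use $q_t=G_{\pi^+}$, so that (3.1) is an equation for $d_t$.
3. Output the average $\hat\theta^{\text{1-step}}$ of the $n$ scores (3.2).

The equation in Step 2 has a unique solution. Indeed, the derivative of $\bar q_t$ in $d_t$ is twice a covariance of two $[0,1]$-valued variables, so its absolute value is at most $1/2$.

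### 3.2 Recursive One-Step Estimator

We now use the full order. The procedure $\mathrm{Eval}_m$ takes at most $m$ revealed prefixes $a_j$, with coefficients $c_j$ in a Euclidean space, and estimates $\sum_jc_jv(a_j)$. Taking coordinate vectors as coefficients estimates several values at once. Put

$$L=\lceil C_0\log(nNTK)\rceil,\qquad k=4L,\qquad D_0=101L^5,\qquad D=102L^5,$$

where $C_0$ is a large absolute constant. The procedure has three components.

**Auxiliary chains and features.** Let $J=\lceil\log_2(T+1)\rceil$. A *window* is a dyadic subinterval of $\{0,\dots,2^J-1\}$. The *trace* of a rollout on a window $I$ consists of its prefixes $S_t$ with $t\in I$, together with their children.

Given a list of starting prefixes, we grow a binary search tree ordered by $\prec$. To insert a batch, we attach the new prefixes falling in each empty slot as a balanced subtree. Existing nodes never move.

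The first batch, called the *ruler*, consists of the full traces of $k$ independent rollouts from every start. We then run one further complete rollout, called an *episode*, from each start in turn. When an episode reaches the first time $t$ of a window $I$ other than the full window, we draw $k$ independent continuations from $S_t$ through $I$. We call these *scouts*, and insert their traces on $I$ as one batch. Windows starting at the same time are handled from longest to shortest, and only then is $S_{t+1}$ drawn. Since $\{t\}$ is a window, all children of $S_t$ are in the tree before that draw.

The feature vector $\chi$ of a prefix $s$ at time $t$ of episode $i$ is a zero-one vector. Its coordinates are indexed by prefixes and by pairs (episode, window). It has ones at:

- the first $D_0$ nodes of the path from the root of the search tree to $s$, or the whole path if it is shorter;
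- the pairs $(i,I)$ with $t\in I$.

Thus $\|\chi\|^2\le D$.

**Calibration.** The routine $\mathrm{Calibrate}(\mathcal R,B,m')$ takes a set $\mathcal R$ of fewer than $2^L$ revealed prefixes and integers $1\le B\le m'$. Add endpoints $-\infty$ and $+\infty$ to the order, with estimated values $0$ and $1$. A *cell* is an open order interval. Start with the single active cell $(-\infty,+\infty)$ and repeat the following $L$ times.

1. Split each active cell that meets $\mathcal R$ at its median element of $\mathcal R$. This element becomes an *anchor*.
2. Estimate the values of the new anchors by one call to $\mathrm{Eval}_{m'}$, and clip these estimates $\hat v$ to $[0,1]$.
3. Of the resulting active cells, keep the $B$ whose endpoint estimates differ most in absolute value. Retire any others.

At the end, at most $B$ cells are active and none meets $\mathcal R$. Call them *unresolved*. The anchors, viewed as singletons, and the retired cells are the *resolved blocks*. The baseline $b(s)$ is the estimate at the largest anchor or endpoint that is $\preceq s$.

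**Linear learner.** Start from $w=0$ and carry $w$ across episodes. At $S_t$, with feature $\chi_t$, set

$$u_t=b(S_t)+\langle w,\chi_t\rangle,\qquad w^+=w+\frac{d_t}{2D}\chi_t,\qquad q_t(s')=b(s')+\langle w^+,\chi(s')\rangle, \tag{3.3}$$

and replace $w$ by $w^+$. Here $\chi(s')$ is the feature of $s'$ at time $t+1$, and $q_t$ is needed only for $t<\tau$. In that case $\bar q_t$ is affine in $d_t$ with slope in $[0,1/2]$, so (3.1) determines $d_t$.

**Algorithm 2 ($\mathrm{Eval}_m$).** Let $M=\sum_j\|c_j\|$, and return $0$ if $M=0$.

1. **(Splitting)** Replace each $(a_j,c_j)$ by $\lceil m\|c_j\|/M\rceil$ copies that share $c_j$ equally. This gives at most $2m$ pairs $(a_i,c_i)$, each with $\|c_i\|\le M/m$.
2. **(Base case)** If $m<L^9$, run one rollout from each $a_i$ and return the weighted sum of the final scores. Otherwise set $m'=\lfloor m/(4L)\rfloor$ and $B=\lfloor m/L^8\rfloor$.
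3. **(Calibration)** Draw the ruler $\mathcal R$, run $\mathrm{Calibrate}(\mathcal R,B,m')$, and then generate the episodes and their scouts.
4. **(Exits)** Flag an episode if one of its prefixes has a child in an unresolved cell. The first $3B$ flagged episodes are *exits*, and $\tau_i$ is the first time at which this happens. For all other episodes, $\tau_i$ is the completion time.
5. **(Scores)** Run (3.3) on each episode up to $\tau_i$, treating the labels $y_i$ as unknowns. This gives an affine expression
$$\sum_ic_i\psi_i=\beta+\sum_i\gamma_iy_i.$$
6. **(Output)** For episodes that are not exits, substitute the final score for $y_i$. Replace the sum over exits by the output of $\mathrm{Eval}_{m'}$ on the pairs $(S^{(i)}_{\tau_i},\gamma_i)$. Return the result.

All calls use fresh randomness. Beyond the base case, $L\le B$ and $3B\le m'$, so the recursive calls have valid inputs.

**The final estimator.** Let $m=\lfloor n/(100L^3)\rfloor$. If $m=0$, let $\hat\theta$ be the score of one rollout on a uniformly drawn problem. Otherwise run $\mathrm{Calibrate}(\{x_1,\dots,x_N\},m,m)$. Cut the problems in each resolved block into as few consecutive groups of size at most $\lceil N/m\rceil$ as possible. There are at most $m+2mL+1\le4mL$ groups. Independently draw one uniform problem from each group, and give it the coefficient (group size)$/N$. Let $\hat\theta$ be the output of $\mathrm{Eval}_{4mL}$ on these pairs.

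**Remark 3.1.** Consider a perfect judge. The total variance of the learner's scores is controlled by the squared size of its initial error, however many episodes it runs. Calibration makes this quantity roughly $1/m$, and averaging the scores divides it by $m^2$. Exits deal with jumps in value that calibration has not located. Scouts keep the search tree shallow wherever the value changes.

## 4 Theoretical Analysis

We first bound the errors of the two estimators and then give lower bounds. The letters $c$ and $C$ denote positive absolute constants. Proofs are in Appendix A.

### 4.1 Variance Reduction

**Theorem 4.1 (Ordinary rollouts).** For every model, every fixed grade function $z$ and every positive multiple $n$ of $N$, Algorithm 1 is unbiased, has budget $n$, and satisfies

$$\operatorname{Var}(\hat\theta^{\text{1-step}})\le\frac{\log(Q+1)}{n^2}+\frac2n\,\min_g\frac1N\sum_{j=1}^N\mathbb E_{x_j}\sum_{t=0}^T\big(v(S_t)-g(z(S_t))\big)^2.$$

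The minimum is over nondecreasing $g:\{1,\dots,Q\}\to[0,1]$.

**Theorem 4.2 (Cubic rate).** In the access model of Definition 2.1, for every model, every judge and every $n\ge1$, the estimator $\hat\theta$ is unbiased, has budget $n$, and satisfies

$$\mathbb E(\hat\theta-\theta)^2\le C\log^{32}(nNTK)\,\Big(\frac1{n^3}+\frac\Lambda n\Big).$$

It uses $O\big((N+nTK)\log(nNTK)\big)$ comparisons.

### 4.2 Minimax Optimality

**Theorem 4.3 (Matching lower bound).** Let $\lambda\in[0,1/4]$, $N\ge1$, $K\ge2$ and $T\ge2\log_2(8n)$. Every estimator with budget $n$, biased or not, has

$$\mathbb E(\hat\theta-\theta)^2\ge2^{-17}\Big(\frac1{n^3}+\frac\lambda n\Big)$$

on some instance with binary scores and $\Lambda\le\lambda$. The judge in this instance ranks complete responses correctly. The bound holds even if the estimator is given all of $\prec$ and $\phi$ in advance.

**Remark 4.4.** Theorems 4.2 and 4.3 determine the minimax risk up to logarithmic factors, and one estimator attains it for all $\lambda$. The quality of the judge becomes the limiting factor at about $n=\lambda^{-1/2}$. The case $\lambda=1/4$ shows that correct comparisons of finished chains, in any number and from any source, leave the minimax rate at $1/n$.

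**Proposition 4.5 (Each kind of access is needed).** Let $N=1$ and $K=2$. Under each restriction below, the stated lower bound holds for the minimax mean squared error over instances with binary scores and $\Lambda=0$.

**(a)** If only the prefixes along $n$ independent ordinary rollouts are expanded, and $n,T\ge2$, the risk is at least $1/(256n^2)$. This holds even when $v$ is a nondecreasing function of a five-level grade.

**(b)** If each of the $nT$ expansions returns only a sampled child, the risk is at least $c/(nT)$.

**(c)** If only prefixes of equal length can be compared, and the budget satisfies $n\le c\sqrt T$, the risk is at least $c/\sqrt T$.

**Remark 4.6.** Part (a) shows that the exponent in Theorem 4.1 is optimal. In part (c), take $n=\lfloor c\sqrt T\rfloor$. The risk is then of order $1/n$, and allowing the same judge to compare across lengths reduces it to $\tilde O(n^{-3})$.

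## 5 Conclusion

When token probabilities and branching are available, comparisons of partial solutions can change the rate at which benchmark accuracy is estimated. For responses of at least logarithmic length, the optimal squared error is $n^{-3}+\Lambda/n$ up to logarithms.

The results are theoretical, and we report no experiments. The logarithmic factor in Theorem 4.2 is far too large for direct use, so Algorithm 1 is the natural one to implement. Judge calls are not charged, and their number grows with the vocabulary. A small $\Lambda$ is also a substantial requirement: a judge that fluctuates by $\zeta$ at every token can have $\Lambda$ of order $\min\{1,T\zeta^2\}$. Measuring $\Lambda$ for existing verifiers and treating intransitive judges remain open.

## Impact Statement

Cheaper precise evaluation could make small differences between models easier to check. Our guarantees concern accuracy on the given problems. They do not reduce uncertainty about performance on other problems.

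## A Omitted Proofs

**Notation.** In Appendix A.2, $g$ is a fixed minimizer in (2.1) and $h=v-g$. In particular, $h(s)^2\le\Lambda$ for all $s$. We set $g(-\infty)=0$ and $g(+\infty)=1$. We choose $C_0$ so that $L$ exceeds a sufficiently large absolute constant and

$$L\ge J+1,\qquad 2^L\ge N+2+8Ln(T+1)(K+1),\qquad 8n^2(T+1)e^{-L}\le1. \tag{A.1}$$

Every call to $\mathrm{Eval}_m$ has $m\le n$, so every batch has fewer than $2^L$ elements. Constants $C$ that multiply powers of $L$ do not depend on $C_0$.

**Preliminaries.** Consider episodes run in sequence from fixed starts $a_i$. Each token has law $p(\cdot\mid S_t)$ given the entire past. Let $V$ be either $v$ or the zero function. Suppose each label has the form $y=V(S_\tau)+\epsilon$, where $\epsilon$ is bounded and has mean zero given the history up to $\tau$. Write $e_t=V(S_t)-u_t$.

**Lemma A.1.** The variables $\psi_i-V(a_i)$ are martingale differences, and each episode satisfies

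$$\mathbb E(\psi-V(a))^2\le\mathbb E\sum_{t\le\tau}(2e_td_t-d_t^2)+2\,\mathbb E\epsilon^2.$$

*Proof.* For $t<\tau$, the conditional mean of $e_{t+1}$ just before the draw is $V(S_t)-\bar q_t=e_t-d_t$. Hence the variables $\xi_t=e_{t+1}-(e_t-d_t)$ are martingale differences. Also $e_\tau-d_\tau=-\epsilon$. By (3.2),

$$\psi-V(a)=\sum_{t<\tau}\xi_t+\epsilon.$$

This has conditional mean zero and second moment $\mathbb E\sum_{t<\tau}\xi_t^2+\mathbb E\epsilon^2$. Next, since $2ed-d^2=e^2-(e-d)^2$,

$$\sum_{t\le\tau}(2e_td_t-d_t^2)=e_0^2+\sum_{t<\tau}\big[e_{t+1}^2-(e_t-d_t)^2\big]-\epsilon^2.$$

The right side has expectation $\mathbb Ee_0^2+\mathbb E\sum_{t<\tau}\xi_t^2-\mathbb E\epsilon^2$. Comparing the two expressions proves the bound. ∎

**Lemma A.2.** Use the learner (3.3). Let $w^*$ be any vector, possibly depending on all the data, and put $r_t=V(S_t)-b(S_t)-\langle w^*,\chi_t\rangle$. Then

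$$\sum_i\mathbb E(\psi_i-V(a_i))^2\le2\,\mathbb E\Big[D\|w^*\|^2+\sum_i\sum_{t\le\tau_i}r_{i,t}^2+\sum_i\epsilon_i^2\Big].$$

*Proof.* We have $e_t-r_t=\langle w^*-w,\chi_t\rangle$ and $\|\chi_t\|^2\le D$. Therefore

$$\Delta_t:=2D\big(\|w^*-w\|^2-\|w^*-w^+\|^2\big)\ge2d_t(e_t-r_t)-d_t^2/2.$$

It follows that $2e_td_t-d_t^2\le\Delta_t+2d_tr_t-d_t^2/2\le\Delta_t+2r_t^2$. Over all steps of all episodes, the $\Delta_t$ telescope to at most $2D\|w^*\|^2$. These inequalities hold on every sample path, which is why $w^*$ may depend on the future. Now apply Lemma A.1. ∎

### A.1 Proof of Theorem 4.1

Unbiasedness follows from Lemma A.1 with $V=v$ and $\epsilon=0$. Given a nondecreasing $g$, choose $\pi^*$ with $G_{\pi^*}(s)=g(z(s))$, and put $r_t=v(S_t)-g(z(S_t))$. Hoeffding's lemma gives

$$\log\sum_j\pi_j\exp\big(2d_t\mathbf 1\{j\le z(S_t)\}\big)\le2d_tu_t+d_t^2/2.$$

Hence

$$\Delta_t:=\mathrm{KL}(\pi^*\|\pi)-\mathrm{KL}(\pi^*\|\pi^+)\ge2d_t(e_t-r_t)-d_t^2/2.$$

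As in Lemma A.2, this yields $2e_td_t-d_t^2\le\Delta_t+2r_t^2$. The $\Delta_t$ sum to at most the initial divergence, which is at most $\log(Q+1)$. By Lemma A.1 and orthogonality,

$$n^2\operatorname{Var}(\hat\theta^{\text{1-step}})\le\log(Q+1)+2\,\mathbb E\sum_{i,t}r_{i,t}^2.$$

Each problem starts $n/N$ rollouts, which gives the claim. ∎

### A.2 Proof of Theorem 4.2

**Proof sketch.** Lemma A.3 shows that the baseline is accurate on resolved blocks. Lemma A.4 shows that few episodes leave these blocks and that truncating the features at depth $D_0$ loses almost nothing. Together they provide a short vector $w^*$ for Lemma A.2. A second use of Lemma A.2 bounds the coefficients passed to the exits, and induction finishes the proof.

Fix the instance. Let $\rho(m)$ be the least number such that $\mathrm{Eval}_m$ has mean squared Euclidean error at most $M^2\rho(m)$ on every input.

**Lemma A.3 (Calibration).** For a resolved block $\Gamma$, let $\alpha_\Gamma=\max_{s\in\Gamma}|g(s)-b(s)|$, taken to be zero if $\Gamma$ is empty. Let $A=\sum_\Gamma\alpha_\Gamma^2$. The output of $\mathrm{Calibrate}(\mathcal R,B,m')$ satisfies

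$$\mathbb EA\le CL^2\big(1/B+B^2\rho(m')+B\Lambda\big).$$

*Proof.* Let $\mathcal E$ be the sum of $(\hat v(a)-g(a))^2$ over all anchors $a$. Each of the $L$ calls has $M\le B$, and clipping cannot increase the error. Thus

$$\mathbb E\mathcal E\le2LB^2\rho(m')+2LB\Lambda.$$

Consider one round, after splitting. Let $\delta$ be the vector of increments of $g$ across the active cells, and let $\hat\delta$ be its estimate. Then $\delta\ge0$ and $\|\delta\|_1\le1$. An anchor is the left endpoint of at most one of these cells and the right endpoint of at most one, so $\|\hat\delta-\delta\|_2\le2\sqrt{\mathcal E}$.

Suppose some cells are retired, and let $U$ be their set. Let $U^*$ be the complement of the $B$ largest coordinates of $\delta$. Coordinates in $U^*$ are at most $1/B$, so $\|\delta_{U^*}\|_2^2\le1/B$. By the selection rule,

$$\|\delta_U\|_2\le\|\hat\delta_U\|_2+2\sqrt{\mathcal E}\le\|\hat\delta_{U^*}\|_2+2\sqrt{\mathcal E}\le B^{-1/2}+4\sqrt{\mathcal E}.$$

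A retired cell $\Gamma$ with left endpoint $a$ has $\alpha_\Gamma\le|\hat v(a)-g(a)|+\delta_\Gamma$, and distinct retired cells have distinct left endpoints. Summing over rounds and including the anchors gives $A\le3\mathcal E+2L(2/B+32\mathcal E)$. ∎

A *gap* of a set of prefixes is an open interval between consecutive elements of the set, with $\pm\infty$ added. For an interval $\Gamma$, let

$$\mu(\Gamma)=\sum_i\mathbb P(\text{the full trace of a fresh rollout from }a_i\text{ meets }\Gamma).$$

Let $\mathcal G$ be the event that every gap of the ruler has $\mu\le1$. Each $u\in[0,1]$ defines a *cut* between $\{g\le u\}$ and $\{g>u\}$. Searching for this cut follows a path from the root of the search tree to an empty slot.

**Lemma A.4 (Scouts).** We have $\mathbb P(\mathcal G^c)\le e^{-L}$. For each fixed cut, the probability that its search path in the final tree has at least $D_0$ nodes is at most $2e^{-L}$.

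*Proof.* **Step 1: The ruler.** View the ruler as $k$ independent rounds, each with one rollout from every start. Index its elements by round, start, time and child. By (A.1), there are at most $2^L$ indices, including $\pm\infty$.

Fix two indices and condition on the rounds containing them. If the interval between the two elements has $\mu>1$, each other round misses it with probability at most $e^{-\mu}\le e^{-1}$. A union bound gives $\mathbb P(\mathcal G^c)\le4^Le^{-(k-2)}\le e^{-L}$.

**Step 2: One window.** Fix the cut. Its *current gap* is the gap of the current tree in which it lies, and this gap only shrinks. A scout batch *touches* the cut if it meets the current gap. Only touches lengthen the search path, each by at most $L$ nodes.

For a window $I$ of an episode, let $H_I$ be the event that the episode's trace on $I$ meets the gap as it stands just after the batch for $I$. For the full window, use the gap at the start of the episode. Let $\mathbb P_I$ denote probability given the history at that moment. Windows that begin after the episode has ended have no batch, and we set $H_I=\emptyset$ for them.

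Just before a scout batch, the episode's trace on that window and the $k$ scout traces are conditionally i.i.d. For $H_I$ to occur, the episode must come strictly closer to the cut than every scout, either from below or from above. At most two of the $k+1$ traces can beat all the others in this way. So $H_I$ has conditional probability at most $2/(k+1)$.

Let $I'\subseteq I$ have first half $I_1$ and second half $I_2$. Then $H_{I_1}\cup H_{I_2}\subseteq H_{I'}$, and $H_{I_1}$ is determined before the batch for $I_2$. Inclusion–exclusion therefore gives

$$\mathbb P_I(H_{I_1})+\mathbb P_I(H_{I_2})\le\mathbb P_I(H_{I'})+\frac2{k+1}\mathbb P_I(H_{I_1})\le\Big(1+\frac2k\Big)\mathbb P_I(H_{I'}).$$

Since $(1+2/k)^J\le2$, the sum of $\mathbb P_I(H_{I'})$ over the subwindows $I'$ of any one length is at most $2\mathbb P_I(H_I)$.

Each scout for $I_1$ or $I_2$ has the same conditional law as the episode's trace on that half. If the episode's trace meets the gap as it stands before that batch, then $H_{I'}$ occurs. Hence each of these two batches touches with probability at most $k\,\mathbb P_I(H_{I'})$. Summing over at most $J$ lengths,

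$$\mathbb E_I[\text{number of touches by proper subwindows of }I]\le4kJ\,\mathbb P_I(H_I)\le16L^2\,\mathbb P_I(H_I). \tag{A.2}$$

**Step 3: The tail.** Condition on a ruler satisfying $\mathcal G$, and consider the moment just after any batch. The remaining windows of the current episode are proper subwindows of the current window, or lie in one of at most $J$ later maximal windows. By (A.2), they contribute at most $16L^2+J(1+16L^2)\le17L^3$ expected touches. Episodes that have not yet begun contribute at most $16L^2$ in total, because the ruler gap containing the cut has $\mu\le1$.

The conditional expected number of future touches is thus at most $33L^3$. By Markov's inequality, another $100L^3$ touches occur with conditional probability at most $1/e$. Restarting after each such group shows that $100L^4$ touches occur with probability at most $e^{-L}$. With fewer touches, the search path has at most $L+L(100L^4-1)<D_0$ nodes. ∎

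*Proof of Theorem 4.2.* We show by induction on $m\le n$ that $\mathrm{Eval}_m$ is unbiased, uses at most $20L^2mT$ tokens, and satisfies

$$\rho(m)\le L^{21}\big(m^{-3}+\Lambda/m\big). \tag{A.3}$$

If $m<L^9$, then $\rho(m)\le1/(2m)\le L^{18}m^{-3}$, and the other claims are immediate. Assume $m\ge L^9$ and put $\kappa=M/m$.

**Step 1: Cost.** For each start, the episode costs at most $T$ tokens. The auxiliary chains cost at most $kT$ at each of the $J+1$ window lengths. This is at most $10L^2mT$ over all starts. The $L+1$ recursive calls cost at most $(L+1)\,20L^2m'T\le10L^2mT$.

**Step 2: Few episodes are flagged.** The unresolved cells are at most $B$ gaps of the ruler. Given the ruler and the calibration, the episodes are independent. On $\mathcal G$, their probabilities of being flagged sum to at most $B$. Let $\mathcal F$ be the event that at most $3B$ episodes are flagged. The exponential Markov inequality gives

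$$\mathbb P(\mathcal F^c)\le e^{-L}+e^{(e-1)B-3B}\le2e^{-L}.$$

Every start belongs to the ruler and hence to a resolved block. So on $\mathcal F$, every prefix $S^{(i)}_t$ with $t\le\tau_i$ lies in a resolved block.

**Step 3: A short comparator.** Let $f=g-b$ on resolved blocks and $f=0$ elsewhere. Along any increasing sequence of prefixes, the squared increments of $f$ sum to at most $8A$. Indeed, $f$ is monotone on each resolved block $\Gamma$, so increments inside $\Gamma$ contribute at most $4\alpha_\Gamma^2$. The sequence enters and leaves each block at most once, so the other increments contribute at most $4A$.

For each node $s$ of the final search tree at depth at most $D_0$, set

$$w^*_s=f(s)-f(\text{parent of }s\text{ in the search tree}).$$

The root has depth one and receives the weight $f(\text{root})$. At a given depth, the order intervals between nodes and their parents have disjoint interiors. These coordinates therefore have total squared norm at most $8D_0A$.

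For episode $i$, give the full window the weight $h(S_0)$. For any other window $I$ reached by the complete episode, with dyadic parent $I^\uparrow$, set

$$w^*_{i,I}=h(S_{\min I})-h(S_{\min I^\uparrow}).$$

At each window length, these are increments of $h$ over nonoverlapping deterministic time intervals. By (2.1), their expected sum of squares is at most $\Lambda$. Set all remaining coordinates to zero. Then

$$\mathbb E\|w^*\|^2\le8D_0\,\mathbb EA+2mL\Lambda.$$

Both families of coordinates telescope, so

$$\langle w^*,\chi_t\rangle=f(S_t^*)+h(S_t).$$

Here $S_t^*$ is the ancestor of $S_t$ at depth $D_0$ in the search tree, or $S_t$ itself if its depth is smaller.

**Step 4: The residual.** Let $\ell\le1$ be the Lebesgue measure of the set of $u\in[0,1]$ whose search paths have at least $D_0$ nodes. By Lemma A.4, $\mathbb E\ell\le2e^{-L}$.

On $\mathcal F$ we have $v-b=f+h$ at every prefix the learner visits, so $r_t=f(S_t)-f(S_t^*)$. Suppose $S_t\ne S_t^*$. Ruler nodes have depth at most $L<D_0$, so $S_t$ and $S_t^*$ lie in the same gap of the ruler, and hence in the same block. Thus $r_t=g(S_t)-g(S_t^*)$. For every $u$ strictly between these two values, the cut separates two nodes of the subtree rooted at $S_t^*$. Its search path therefore passes through $S_t^*$. It follows that $|r_t|\le\ell$.

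On $\mathcal F^c$, replace $w^*$ by zero, so that $|r_t|=|v(S_t)-b(S_t)|\le1$. By (A.1),

$$\mathbb E\sum_{i,t}r_{i,t}^2\le2m(T+1)\cdot4e^{-L}\le1/B.$$

Let $\psi_i^\circ$ be the scores obtained with the ideal labels $y_i=v(S^{(i)}_{\tau_i})$. Lemmas A.1–A.3 show that $\sum_ic_i\psi^\circ_i$ is unbiased and that

$$\mathbb E\Big\|\sum_ic_i\big(\psi_i^\circ-v(a_i)\big)\Big\|^2\le CL^{12}\kappa^2\big(1/B+B^2\rho(m')+m\Lambda\big). \tag{A.4}$$

**Step 5: The exit coefficients.** The episodes, features and stopping times do not depend on the labels. With these fixed, the scores are jointly linear in the baseline and the labels. Consider running the learner on the same data with baseline zero, with independent uniform signs as the labels of exits, and with all other labels zero. The weighted sum of its scores is $\sum_{\text{exits}}\gamma_iy_i$. Since the signs are independent of the data, its second moment is $\mathbb E\sum_{\text{exits}}\|\gamma_i\|^2$.

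Lemma A.2 with $V=0$ and $w^*=0$ bounds the same second moment by $2\kappa^2\cdot3B$. By Cauchy–Schwarz,

$$\mathbb E\Big(\sum_{\text{exits}}\|\gamma_i\|\Big)^2\le18B^2\kappa^2. \tag{A.5}$$

**Step 6: Closing the induction.** The output equals $\sum_ic_i\psi_i^\circ$ plus the error of the last recursive call. By induction, that error has mean zero given everything before the call. So the output is unbiased, and (A.4) and (A.5) give

$$\rho(m)\le\frac{CL^{12}}{m^2}\big(1/B+B^2\rho(m')+m\Lambda\big).$$

We have $m/(2L^8)\le B\le m/L^8$ and $m'\ge m/(8L)$. Substituting (A.3) for $m'$ yields

$$\rho(m)\le CL^{12}\big(2L^8+512L^{8}+1\big)\big(m^{-3}+\Lambda/m\big).$$

This proves (A.3) once $L$ exceeds an absolute constant.

**Step 7: The benchmark mean.** Now let $m=\lfloor n/(100L^3)\rfloor$. If $m=0$, the variance is at most $1/4\le CL^9n^{-3}$. Otherwise the cost is at most $L\cdot20L^2mT+20L^2\cdot4mLT\le nT$.

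All problems lie in resolved blocks. The weighted sum of the values of the sampled problems is therefore unbiased for $\theta$, and so is $\hat\theta$. A group with more than one problem has weight at most $2/m$. If $g$ has range $\omega$ on a group, the variance of $v$ on that group is at most $2\omega^2+2\Lambda$. Since $g$ is monotone, the squares $\omega^2$ sum to at most $4\alpha_\Gamma^2$ over the groups in a block $\Gamma$. By Lemma A.3 and (A.3),

$$\mathbb E(\hat\theta-\theta)^2\le\rho(4mL)+\frac4{m^2}\big(8\,\mathbb EA+8mL\Lambda\big)\le CL^{23}\big(m^{-3}+\Lambda/m\big).$$

The error bound follows from $m\ge n/(200L^3)$.

Finally, at most $N+nTK$ prefixes are revealed. Keeping them sorted by binary insertion answers every comparison the algorithm needs, within the stated count. ∎

### A.3 Proof of Theorem 4.3

**Step 1: The instances.** Let $R=2^d$ satisfy $4n\le R<8n$, so that $d\le T/2$. Draw independent uniform signs $\sigma_1,\dots,\sigma_R$, and set

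$$\eta=\max\{1/(8R),\sqrt\lambda/2\}\le1/4.$$

All problems behave identically and share these signs. Tokens are bits; any other token has probability zero and is treated as the bit $0$.

The first $T-1$ bits are uniform. The first $d$ of them select an index $j\in\{1,\dots,R\}$ in lexicographic order. The last bit is the score, and it equals $1$ with probability

$$\frac14+\frac{2j-1}{4R}+\eta\sigma_j.$$

Thus $\theta=1/2+(\eta/R)\sum_j\sigma_j$. Let $g$ be the value function obtained by setting $\eta=0$. The judge orders prefixes by $g$, with a fixed rule for ties. It ranks complete responses correctly, and neither $\prec$ nor $\phi$ depends on the signs.

**Step 2: The ranking error.** At an incomplete prefix, the indices still possible form a dyadic interval. The value of $g$ is a multiple of $1/(4R)$, and distinct dyadic intervals give distinct multiples. Prefixes with the same interval have the same $v$. Also $|v-g|\le\eta$, and $v=g\in\{0,1\}$ on complete prefixes. If $\eta=1/(8R)$, then $v$ is nondecreasing in $\prec$, so $\Lambda=0$.

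Otherwise $\eta=\sqrt\lambda/2$. Along a rollout, $v-g$ is a martingale bounded by $\eta$ up to length $T-1$, and it is zero at length $T$. Hence $\Lambda\le2\eta^2\le\lambda$.

**Step 3: Unseen signs.** The sign $\sigma_j$ affects only the expansions of prefixes of length $T-1$ with index $j$. Making such an expansion takes at least $T-d\ge T/2$ expansions with that index. So at most $2n\le R/2$ signs are seen. Given the transcript, the other signs remain independent and uniform. The Bayes risk is therefore at least

$$\frac R2\cdot\frac{\eta^2}{R^2}\ge\max\Big\{\frac1{2^{16}n^3},\frac\lambda{64n}\Big\}\ge2^{-17}\Big(\frac1{n^3}+\frac\lambda n\Big).$$

Some choice of the signs has at least this risk. ∎

### A.4 Proof of Proposition 4.5

In each construction the last token is the score, and tokens whose law is not specified are uniform.

**Part (a).** The first token selects a rare branch with probability $1/n$. The last token equals $1$ with probability $1/4$ on the common branch, and with probability $q\in\{1/2,3/4\}$ on the rare branch. In both cases the prefixes fall into the same five classes, with values $0<1/4<\theta<q<1$. So one judge is perfect for both instances.

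With probability $(1-1/n)^n\ge1/4$, no rollout enters the rare branch, and then the observations do not depend on $q$. The two values of $\theta$ differ by $1/(4n)$. The average of the two risks is at least $\frac14(8n)^{-2}$.

**Part (b).** Let the last token equal $1$ with probability $\theta=1/2\pm1/(8\sqrt{nT})$, whatever precedes it. All incomplete prefixes have value $\theta$, so one judge is perfect for both instances. The estimator sees at most $nT$ samples of the last token. The divergence between the two transcripts is therefore bounded by an absolute constant, and Le Cam's two-point bound gives risk at least $c/(nT)$.

**Part (c).** By decreasing $c$, we may assume that $T$ is large.

**Step 1: The instances.** Draw independent uniform signs $\sigma_{t,x}$. The first $T-1$ tokens drive a walk $X_t$ from $0$. From position $x$ at time $t$, it steps by $\pm1$ with probabilities $1/2\pm\sigma_{t,x}/4$. The last token equals $1$ with probability $\Phi(X_{T-1}/\sqrt T)$, where $\Phi$ is the standard normal distribution function.

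For $t<T-1$, backward induction gives $v(t,x)\le v(t+1,x+1)\le v(t,x+2)$ for all choices of the signs. So there is a perfect judge that orders incomplete prefixes of equal length by position, and complete ones by score, with a fixed rule for the remaining ties. The permitted comparisons then carry no information about the signs. Each expansion reveals at most one sign.

**Step 2: The prior variance.** Let $p_t$ be the law of the simple random walk at time $t$, and let $\bar v$ be the value function with all signs replaced by zero. Put

$$\nabla_{t,x}=\bar v(t+1,x+1)-\bar v(t+1,x-1)\in[0,T^{-1/2}],\qquad \delta_t(x)=p_t(x-1)-p_t(x+1).$$

The parameter $\theta$ is multilinear in the signs. Expanding the sum over paths shows that its nonconstant monomials are $\sigma_{t_1,x_1}\cdots\sigma_{t_r,x_r}$ with $t_1<\dots<t_r$, and that they have coefficients

$$p_{t_1}(x_1)\ \prod_{j<r}\frac{\delta_{t_{j+1}-t_j-1}(x_{j+1}-x_j)}4\ \cdot\frac{\nabla_{t_r,x_r}}4. \tag{A.6}$$

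By Parseval's identity,

$$\sum_{t\ge0}\sum_x\delta_t(x)^2=\frac1{2\pi}\int_{-\pi}^\pi4\sin^2\omega\,\sum_{t\ge0}\cos^{2t}\omega\,d\omega=4.$$

Also $\sum_{t<T}\sum_xp_t(x)^2=\sum_{t<T}p_{2t}(0)\le C\sqrt T$. Summing the squares of (A.6) gives

$$\operatorname{Var}(\theta)\le C\sqrt T\cdot\sum_{r\ge1}4^{-(r-1)}\cdot\frac1{16T}\le CT^{-1/2}.$$

**Step 3: The posterior variance.** Let $U$ be the set of sites $(t,x)$ with $T/2\le t<T-1$, $|x|\le\sqrt T$ and $x\equiv t\pmod2$. It has order $T^{3/2}$ elements. On $U$, Stirling's formula gives $p_t(x)\ge c_1T^{-1/2}$. The remaining simple walk ends within $2\sqrt T$ of its start with probability at least $3/4$, so also $\nabla_{t,x}\ge c_1T^{-1/2}$.

Let $Z=\sum_{(t,x)\in U}\sigma_{t,x}$. By (A.6) with $r=1$, we have $\mathbb E[\theta Z]\ge c_2\sqrt T$.

Let $\bar\theta$ be the posterior mean of $\theta$, and let $Z'$ be the sum of the signs in $U$ that were revealed. Then $Z'$ is the posterior mean of $Z$. It is a martingale sum of at most $nT$ terms bounded by one, so $\mathbb E[Z'^2]\le nT$. Hence

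$$\mathbb E[\bar\theta Z]=\mathbb E[(\bar\theta-\mathbb E\theta)Z']\le\sqrt{\operatorname{Var}(\theta)\,nT}\le C\sqrt n\,T^{1/4}.$$

For $n\le c\sqrt T$ with $c$ small, this is at most $c_2\sqrt T/2$. By Cauchy–Schwarz,

$$\mathbb E(\theta-\bar\theta)^2\ge\frac{\big(\mathbb E[(\theta-\bar\theta)Z]\big)^2}{\mathbb EZ^2}\ge\frac{c_2^2\,T}{4|U|}\ge\frac c{\sqrt T}.$$

The posterior mean minimizes the Bayes risk, so the bound applies to every estimator. ∎
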